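# Sharp Information Contraction for Hamiltonian Monte Carlo via an Entropy Power Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which target distribution makes Hamiltonian Monte Carlo (HMC) remember its past the longest? For potentials with $\alpha I\preceq\nabla^2f\preceq LI$ and integration time $T\le\pi/(2\sqrt L)$, we show that the stationary exact chain satisfies
$$-\tfrac d2\log\big(1-\cos^{2k}(T\sqrt L)\big)\le \mathsf{MI}(X_0;X_k)\le-\tfrac d2\log\big(1-\cos^{2k}(T\sqrt\alpha)\big)$$
in every dimension $d$ and at every lag $k$. Gaussian targets attain both bounds, and no third derivative of $f$ is needed. The upper bound comes from an extension of Shannon's entropy power inequality to nonlinear Hamiltonian flows, which rests on a monotonicity property of one-shot couplings. For unadjusted HMC from any initial law with finite variance, the Gaussian upper bound holds after a delay that is logarithmic in the dimension and in a third-derivative bound. An example shows that this delay cannot be removed.

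## 1 Introduction

Let $\nu\propto e^{-f}$ be a probability measure on $\mathbb R^d$, and let $(X_k)_{k\ge0}$ be an HMC chain designed to sample from it. Mixing bounds describe the law of a single iterate. When many iterates of one run are used as a sample, their dependence also matters. The mutual information $\mathsf{MI}(X_0;X_k)$ measures this dependence.

Bou-Rabee, Mitra and Wibisono [BMW26, Corollary 6] bounded it for HMC with Verlet step size $h\ge0$, where $h=0$ is the exact chain. Suppose that $\alpha I\preceq\nabla^2f\preceq LI$, $\|\nabla^3f\|_{\rm op}\le M$, $LT^2\le\frac1{20}$ and $L(T^2+Th)\le\frac1{12}$. They prove
$$\mathsf{MI}(X_0;X_k)\le e^{-\alpha T^2(k-1)/5}\Big(\frac9{4T^2}+20dM^2T^4\Big)\mathbb E\|X_0-Y\|^2,\tag{1}$$
where $Y$ is an independent draw from the invariant law. At stationarity the right side is of order $d^2$, and it diverges as $M\to\infty$.

There is a reason for $M$ to appear. The transition density contains a Jacobian determinant that depends on the Hessian along the whole trajectory. A rapidly varying Hessian can therefore imprint the starting point on the fine structure of the next iterate. This suggests a question: *among targets with given Hessian bounds, which one maximizes $\mathsf{MI}(X_0;X_k)$, and what is the maximum?*

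### 1.1 Main Results

**Gaussian targets are extremal.** For the stationary exact chain, the maximizer is $\mathcal N(0,\alpha^{-1}I)$, uniquely up to translation, and $\mathcal N(0,L^{-1}I)$ is a minimizer (Theorem 3). The worst case is linear in $d$ and does not depend on $M$.

**An entropy power inequality.** Let $\mathsf N$ denote entropy power, and let $U$ be any observation of $X_0\sim\nu$. For $T\sqrt L\le\pi/3$, Theorem 2 states that
$$\mathsf N(X_1\mid U)\ge\cos^2(T\sqrt\alpha)\,\mathsf N(X_0\mid U)+\sin^2(T\sqrt\alpha)\,\mathsf N(X_0).\tag{2}$$
If $f=\alpha\|x\|^2/2$, the update is linear, and (2) is the conditional form of Shannon's inequality with one Gaussian summand. Thus the same constants survive for nonlinear flows.

**Why two arguments are needed.** A Fisher information argument proves (2) when $U$ carries a moderate amount of information. A transport argument proves it when $U$ carries a lot. The two ranges overlap. Neither argument differentiates the Jacobian determinant, which is why $M$ disappears.

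**Summary of contributions.**

- We bound the one-step information from both sides in terms of the law of the Hessian (Theorem 1).
- We prove (2) and deduce the exact extremes of $\mathsf{MI}(X_0;X_k)$ (Theorems 2 and 3).
- For unadjusted HMC and general initial laws, we prove the Gaussian upper bound with a delay of $O(\log(2+dM^2T^6))$ steps (Theorem 4). Order $\log M$ is necessary (Proposition 1).

### 1.2 Theoretical Context and Related Work

Liang, Mitra and Wibisono [LMW25] proved exponential decay of mutual information for Langevin dynamics and its discretizations. For HMC, (1) is the only earlier bound that we know of. It uses the one-shot coupling of [BE23].

Wasserstein contraction of exact HMC is proved in [CV19], and entropy decay in [Mon24, MSWW26]. Entropy decay alone does not bound mutual information, since conditioning on $X_0$ gives a Dirac initial law. The regularization estimate of [Mon24] handles such laws but assumes a Frobenius-Lipschitz Hessian. The Harnack inequalities of [ZAC26] concern partial refreshment, and they carry an additive error unless the Hessian is Lipschitz.

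On finite spaces, Caputo, Münch and Salez [CMS24] derive entropy contraction from contractive couplings. The linear consequence $\mathsf{MI}(U;X_1)\le\cos^2(T\sqrt\alpha)\mathsf{MI}(U;X_0)$ of (2) is a statement of that type. Our contribution is the nonlinear inequality, which remains informative when $\mathsf{MI}(U;X_0)=\infty$.

The proofs adapt several known ideas. Lemma 1 is a form of the Rauch comparison theorem. Lemma 3 uses the Golden–Thompson inequality as in [Sym65]. Lemmas 4 and 6 follow the strategy of Stam and Blachman [Sta59, Bla65], and Lemma 5 is Efroimovich's inequality (see [ALPC19]) combined with Caffarelli's theorem. Lemma 7 adapts Rioul's transport proof [Rio17]. Theorem 4 combines the Schalkwijk–Kailath scheme [SK66] with the shift schedule of [AC23].

## 2 Preliminaries

Throughout, $f\in\mathcal C^2(\mathbb R^d)$ and $\alpha I\preceq\nabla^2f\preceq LI$ with $\alpha>0$. The standard Gaussian law on $\mathbb R^d$ is $\gamma$.

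### 2.1 Entropy and information

Write $\mathsf H$ for differential entropy and $\mathsf N=e^{2\mathsf H/d}/(2\pi e)$. For $X$ in $\mathbb R^d$, set
$$\rho(U;X):=1-e^{-2\mathsf{MI}(U;X)/d}=1-\frac{\mathsf N(X\mid U)}{\mathsf N(X)}.$$
We use the following published results.

- **(F1) Stam's inequality** [Sta59, DCT91]. Let $\mu$ have finite second moment, a positive locally Lipschitz density, and finite Fisher matrix $\mathcal J=\mathbb E_\mu[\nabla\log\mu\,(\nabla\log\mu)^\top]$. Then $\mathsf H(\mu)-\mathsf H(\gamma)\ge-\frac12\log\det\mathcal J\ge-\frac d2\log(\operatorname{Tr}\mathcal J/d)$.
- **(F2) Inverse log-Sobolev inequality** [AKSW12, CFG+16]. We have $\mathsf H(\nu)-\mathsf H(\gamma)\le-\frac12\mathbb E_\nu\log\det\nabla^2f$.
- **(F3) Caffarelli's theorem** [Caf00, CP23]. The Brenier map from $\gamma$ to $\nu$ is $\alpha^{-1/2}$-Lipschitz. The one from $\nu$ to $\gamma$ is $\sqrt L$-Lipschitz.
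- **(F4) Regularity** [CF19]. The Brenier map between two positive $\mathcal C^1$ densities on $\mathbb R^d$ is a $\mathcal C^1$ diffeomorphism. Its Jacobian is therefore symmetric and positive definite.

### 2.2 Hamiltonian Monte Carlo

The chain is $X_{k+1}=q(X_k,\xi_k)$, where the $\xi_k\sim\gamma$ are independent of each other and of $X_0$. We denote its kernel by $\mathbf P$.

For *exact HMC* ($h=0$), $q(x,v)=x_T$, where $\ddot x_t=-\nabla f(x_t)$ and $(x_0,\dot x_0)=(x,v)$. The flow is symplectic, is time-reversible, and preserves $\nu\otimes\gamma$. Hence $\mathbf P$ is self-adjoint on $L^2(\nu)$.

For *unadjusted HMC* with $h=T/N$ and $h\sqrt L<2$, we have $q(x,v)=x_N$, where
$$x_0=x,\qquad x_1=x+hv-\tfrac{h^2}2\nabla f(x),\qquad x_{j+1}=2x_j-x_{j-1}-h^2\nabla f(x_j).$$

For the potential $\lambda\|x\|^2/2$, the map is $q(x,v)=C_\lambda x+S_\lambda v$. Here $C_\lambda=\cos\tau_\lambda$, and

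- if $h=0$, then $\tau_\lambda=T\sqrt\lambda$ and $S_\lambda=\sin\tau_\lambda/\sqrt\lambda$;
- if $h>0$, then $\tau_\lambda=N\phi_\lambda$ and $S_\lambda=h\sin\tau_\lambda/\sin\phi_\lambda$, with $\phi_\lambda=2\arcsin(h\sqrt\lambda/2)$.

Put $p_\lambda=C_\lambda/S_\lambda$, and abbreviate $C=C_\alpha$ and $S=S_\alpha$. Scalar functions act on symmetric matrices through their eigenvalues.

## 3 One-shot Couplings

Let $A=\nabla_xq$ and $B=\nabla_vq$ be the Jacobians of the position map. For $h=0$, also let $D=\nabla_v\dot x_T$. The one-shot map $\varphi_{x,y}$ of [BE23, BMW26] is defined by $q(y,\varphi_{x,y}(v))=q(x,v)$.

Its derivative in $v$ is the source of $M$ in (1). We use its derivative in $y$ instead, which equals $-B^{-1}A$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Suppose $\tau_L<\pi$. Then $\det B>0$, and the singular values of $B$ lie in $[S_L,S_\alpha]$. The matrix $B^{-1}A$ is symmetric with spectrum in $[p_L,p_\alpha]$. For $h=0$, the same holds for $DB^{-1}$. Moreover, $q(x,\cdot)$ is a $\mathcal C^1$ diffeomorphism of $\mathbb R^d$.*

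**Lemma 2.** *Suppose $\tau_L\le\pi/2$. Then*
$$\langle\varphi_{x,y}(v)-v,\;y-x\rangle\le0.\tag{3}$$
*For $0\le c\le\frac12(p_\alpha+p_L)$,*
$$\|A-cB\|_{\rm op}\le C-cS,\tag{4}$$
*and for $h=0$ the same bound holds for $D-cB$.*

## 4 Main Results and Examples

### 4.1 Guarantees for exact HMC

In this subsection $h=0$ and $X_0\sim\nu$. Theorem 1 is proved in Appendix B, Theorem 2 in Appendix C, and Theorem 3 in Appendix D.

**Theorem 1.** *If $T\sqrt L<\pi$, then*
$$-\log\det\sin\Big(T\sqrt{\mathbb E_\nu\nabla^2f}\Big)\le\mathsf{MI}(X_0;X_1)\le-\mathbb E_\nu\log\det\sin\Big(T\sqrt{\nabla^2f}\Big).$$

The two bounds coincide for every Gaussian target.

**Theorem 2 (Entropy power inequality).** *Let $U\to X_0\to X_1$ be a Markov chain. Suppose that either*

*(a) $T\sqrt L\le\pi/3$, or*

*(b) $T\sqrt L\le\pi/2$ and $\rho(U;X_0)\le\cos^2(T\sqrt\alpha)$.*

*Then (2) holds. Equivalently,*
$$\rho(U;X_1)\le\cos^2(T\sqrt\alpha)\,\rho(U;X_0).$$

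Equality holds when $\nabla^2f\equiv\alpha I$ and $U$ is $X_0$ plus isotropic Gaussian noise of any variance.

**Theorem 3 (Gaussian extremality).** *If $T\sqrt L\le\pi/2$, then for every $k\ge1$,*
$$-\frac d2\log\big(1-\cos^{2k}(T\sqrt L)\big)\le\mathsf{MI}(X_0;X_k)\le-\frac d2\log\big(1-\cos^{2k}(T\sqrt\alpha)\big).$$
*The lower bound is attained if $\nabla^2f\equiv LI$. The upper bound is attained if and only if $\nabla^2f\equiv\alpha I$.*

The threshold $\pi/2$ cannot be raised in this two-sided statement. If $\alpha<L$ and $\pi/2<T\sqrt L<\pi$, the potential $\lambda\|x\|^2/2$ with $\lambda$ slightly below $L$ violates the lower bound.

**Corollary 1 (Optimal thinning).** *Let $T\sqrt L\le\pi/2$. The bound*
$$\mathsf{KL}\big(\mathcal L(X_0,X_k,\dots,X_{nk})\,\|\,\nu^{\otimes(n+1)}\big)\le\epsilon$$
*holds for all admissible $f$ if and only if $\cos^{2k}(T\sqrt\alpha)\le1-e^{-2\epsilon/(nd)}$. In particular, $k\ge\frac1{\alpha T^2}\log(1+\frac{nd}{2\epsilon})$ suffices.*

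Indeed, the divergence equals $n\,\mathsf{MI}(X_0;X_k)$ by the chain rule, and $\cos^2t\le e^{-t^2}$ on $[0,\pi/2]$.

### 4.2 Guarantees for unadjusted HMC

Now let $h\ge0$, and let $X_0$ have any law with $\sigma^2:=\frac1d\mathbb E\|X_0-\mathbb EX_0\|^2<\infty$. Both results below are proved in Appendix E.

**Theorem 4.** *Suppose $f\in\mathcal C^3$, $\|\nabla^3f\|_{\rm op}\le M$ and $L(T^2+Th)\le\frac1{12}$. Let $m=\lceil\log_4(20+175\,dM^2T^6)\rceil$. Then for every $n\ge1$,*
$$\mathsf{MI}(X_0;X_{n+m})\le\frac d2\log\Big(1+\frac{\sigma^2C^{2n}}{S^2\sum_{i=0}^{n-1}C^{2i}}\Big).\tag{5}$$
*If $X_0$ has the invariant law of the chain, then $\mathsf{MI}(X_0;X_{n+m})\le-\frac d2\log(1-C^{2n})$.*

The right side of (5) equals $\mathsf{MI}(X_0;X_n)$ for the potential $\alpha\|x\|^2/2$ and $X_0\sim\mathcal N(0,\sigma^2I)$, at the same step size. It grows logarithmically in $\sigma^2$, whereas (1) grows linearly. Also $C^2\le e^{-\alpha T^2}$, which improves the exponent in (1) by a factor of five.

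**Proposition 1 (A delay is necessary).** *Fix $d=1$, $\alpha<L$ and $T=2h$ with $L(T^2+Th)\le\frac1{12}$. There is $c>0$ with the following property. For all large $M$, there are an initial law and a potential satisfying the hypotheses of Theorem 4 for which (5), with $n=1$, fails for every delay $m\le c\log M$.*

## 5 Key Steps for Exact HMC

Here $h=0$ and $(X_0,\xi_0)\sim\nu\otimes\gamma$. The matrices $A,B,D$ are evaluated at $(X_0,\xi_0)$. Let $K=\nabla^2f(X_0)$.

### 5.1 The first transition

Since $q(x,\cdot)$ is a diffeomorphism, a change of variables gives
$$\mathsf{MI}(X_0;X_1)=\mathsf H(\nu)-\mathsf H(\gamma)-\mathbb E\log\det B.\tag{6}$$
At stationarity, freezing the Hessian at its initial value can only decrease the expected log-determinant.

**Lemma 3.** *If $T\sqrt L<\pi$, then $\mathbb E\log\det S_K\le\mathbb E\log\det B\le\log\det S_{\mathbb EK}$. If $T\sqrt L<\pi/2$, then also $\mathbb E\log\det C_K\le\mathbb E\log\det A$.*

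### 5.2 Moderately informative observations

Assume $T\sqrt L\le\pi/2$ and $C>0$. Theorem 2 asserts that $\mathsf{MI}(U;X_1)\le F(\mathsf{MI}(U;X_0))$, where
$$F(i)=-\frac d2\log\big(1-C^2+C^2e^{-2i/d}\big),\qquad F'(i)=\frac{C^2}{1+(1-C^2)(e^{2i/d}-1)}.\tag{7}$$
The function $F$ is increasing and concave.

We may take $\xi_0$ independent of $(U,X_0)$. Call $U$ *regular* if it takes finitely many values and each $g_u(x)=\mathbb P(U=u\mid X_0=x)$ is $\mathcal C^1$, Lipschitz and bounded away from zero. By reversibility, $\mathbb P(U=u\mid X_1)=\mathbf Pg_u(X_1)$. Define the scores
$$s_0=\nabla\log g_U(X_0),\qquad s_1=\nabla\log\mathbf Pg_U(X_1),$$
and let $J=\mathbb E\|s_0\|^2$.

**Lemma 4.** *For regular $U$ and $0\le c\le\frac12(p_\alpha+p_L)$,*
$$\mathbb E\langle As_0,s_1\rangle\le(C-cS)^2J+c^2d.$$

**Lemma 5.** *For regular $U$, we have $J\ge\alpha d\,(e^{2\mathsf{MI}(U;X_0)/d}-1)$.*

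When the $g_u$ evolve under the Langevin semigroup, $\mathsf{MI}(U;X_0)$ and $\mathsf{MI}(U;X_1)$ decrease at rates $J$ and $\mathbb E\langle As_0,s_1\rangle$ respectively. Integrating Lemmas 4 and 5 along this flow gives the first range.

**Lemma 6.** *Let $\theta_0=\frac12C^2(1-p_L/p_\alpha)$. If $U$ is regular and $F'(\mathsf{MI}(U;X_0))\ge\theta_0$, then $\mathsf{MI}(U;X_1)\le F(\mathsf{MI}(U;X_0))$.*

### 5.3 Highly informative observations

The second range uses the monotonicity (3). Let $\mathsf b(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

**Lemma 7.** *Let $T\sqrt L<\pi/2$ and $\theta\in(0,1)$. Let $\mu=g\nu$ be a probability measure, with $g\in\mathcal C^1$ bounded above and away from zero. Then*
$$\mathsf H(\mu\mathbf P)\ge\theta\big(\mathsf H(\mu)+\mathbb E_{\mu\otimes\gamma}\log\det A\big)+(1-\theta)\big(\mathsf H(\gamma)+\mathbb E_{\mu\otimes\gamma}\log\det B\big)+\tfrac d2\mathsf b(\theta).$$

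**Lemma 8.** *Let $T\sqrt L<\pi/2$. If $U$ is regular and $F'(\mathsf{MI}(U;X_0))\le C_L^2$, then $\mathsf{MI}(U;X_1)\le F(\mathsf{MI}(U;X_0))$.*

## 6 Key Steps for Unadjusted HMC

Under the hypotheses of Theorem 4, [BMW26, Lemma 11] states that
$$\mathsf{KL}(\delta_x\mathbf P\,\|\,\delta_y\mathbf P)\le\Lambda\|x-y\|^2,\qquad\Lambda=\frac9{4T^2}+20dM^2T^4.\tag{8}$$
That paper places the minimizer of $f$ at the origin, which a translation achieves.

Consider an observer who sees $\xi_j+c_jX_j$ at step $j$. Each observation passes through a Gaussian channel, and (4) lets the observer track the chain. We apply (8) only to the tracking error left at the end.

**Lemma 9.** *Suppose $\tau_L\le\pi/2$ and (8) holds. Given $c_0,\dots,c_{\ell-1}\in[0,p_\alpha/2]$, put $a_0=1$, $a_{j+1}=(C-c_jS)a_j$ and $E_j=\sum_{i<j}c_i^2a_i^2$. Then*
$$\mathsf{MI}(X_0;X_{\ell+1})\le\frac d2\log(1+\sigma^2E_\ell)+\frac{d\Lambda\sigma^2a_\ell^2}{1+\sigma^2E_\ell}.$$

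## 7 Discussion

Theorem 3 and Proposition 1 clarify the role of the third derivative in (1). For the stationary exact chain, a rough Hessian never produces more dependence than the worst Gaussian. For the Verlet chain started from a concentrated law, it can do so for order $\log M$ steps.

We leave two questions open. The first is whether the delay in Theorem 4 can be dropped when the unadjusted chain is stationary. Our proof of Lemma 4 needs the terminal velocity to be independent of the terminal position, which generally fails for $h>0$. The second is whether Theorem 2 holds for every $U$ when $\pi/3<T\sqrt L\le\pi/2$.

## Appendix A. One-shot Coupling Estimates

**Proof of Lemma 1.** First let $h>0$ and $K_j=\nabla^2f(x_j)$. Then $A=A_N$ and $B=B_N$, where both sequences solve
$$Y_{j+1}=(2I-h^2K_j)Y_j-Y_{j-1},\tag{9}$$
with $(A_0,A_1)=(I,I-\frac{h^2}2K_0)$ and $(B_0,B_1)=(0,hI)$. The ratios $R_j=B_{j+1}B_j^{-1}$ satisfy
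$$R_1=2I-h^2K_1,\qquad R_j=2I-h^2K_j-R_{j-1}^{-1}.\tag{10}$$
Let $r_j(\lambda)=\sin((j+1)\phi_\lambda)/\sin(j\phi_\lambda)$. This solves (10) when $K_j\equiv\lambda$, and it is positive for $1\le j<N$. Inversion reverses the order of positive definite matrices. By induction, $R_j$ is symmetric and $r_j(L)I\preceq R_j\preceq r_j(\alpha)I$. Since $B=hR_{N-1}\cdots R_1$, the claims about $B$ follow.

The solution $Y_j=A_j-B_jB^{-1}A$ of (9) has $Y_0=I$ and $Y_N=0$. Run the preceding argument backward from $j=N$. It shows that $Y_1=Y_1Y_0^{-1}$ is symmetric, with spectrum between the values of $\sin((N-1)\phi_\lambda)/\sin(N\phi_\lambda)$ at $\lambda=\alpha$ and $\lambda=L$. Now
$$hB^{-1}A=I-\tfrac{h^2}2K_0-Y_1,\qquad \cos\phi_\lambda-\frac{\sin((N-1)\phi_\lambda)}{\sin(N\phi_\lambda)}=hp_\lambda.$$
This proves the claim about $B^{-1}A$.

The argument used only that the $K_j$ are symmetric with spectrum in $[\alpha,L]$. For the exact flow, take $K_j=\nabla^2f(x_{jT/N})$ along the exact trajectory and let $N\to\infty$. Then (9) is a convergent scheme for the variational equation $\ddot Y_t=-\nabla^2f(x_t)Y_t$, whose coefficient is continuous. The bounds pass to the limit.

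Next let $(y,w)=(x_T,\dot x_T)$, so that $x=q(y,-w)$. The inverse of a symplectic matrix $\left(\begin{smallmatrix}A&B\\ *&D\end{smallmatrix}\right)$ has first block row $(D^\top,-B^\top)$. Therefore
$$A(y,-w)=D(x,v)^\top,\qquad B(y,-w)=B(x,v)^\top.\tag{11}$$
So $DB^{-1}$ is the transpose of $(B^{-1}A)(y,-w)$, which gives the claim about $DB^{-1}$.

Finally, $\|B^{-1}\|_{\rm op}\le1/S_L$, so $q(x,\cdot)$ is a diffeomorphism by Hadamard's global inverse function theorem. ∎

**Proof of Lemma 2.** The implicit function theorem gives $\nabla_y\varphi_{x,y}(v)=-B^{-1}A\preceq-p_LI\preceq0$. Since $\varphi_{x,x}(v)=v$, integrating along the segment from $x$ to $y$ proves (3).

For $c\le\frac12(p_\alpha+p_L)$, every $p\in[p_L,p_\alpha]$ satisfies $|p-c|\le p_\alpha-c$. Hence $A-cB=B(B^{-1}A-cI)$ and $D-cB=(DB^{-1}-cI)B$ both have norm at most $S(p_\alpha-c)=C-cS$. ∎

## Appendix B. The First Transition

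**Proof of Lemma 3.** Let $\eta=T/N$ and $K_j=\nabla^2f(x_{j\eta})$. By stationarity, each $K_j$ has the law of $K$. Let $\Delta$ be the tridiagonal matrix of size $N-1$ with diagonal entries $2$ and adjacent entries $-1$. Define
$$\mathcal M(K_1,\dots,K_{N-1})=\Delta\otimes I-\eta^2\operatorname{diag}(K_1,\dots,K_{N-1}).$$
The smallest eigenvalue of $\Delta$ is $4\sin^2\frac\pi{2N}$, which exceeds $\eta^2L$ for large $N$. Thus $\mathcal M\succ0$. Block Gaussian elimination of $\mathcal M$ produces the pivots (10) with step $\eta$. Consequently $\eta^d\det\mathcal M=\det B_N\to\det B$.

The Golden–Thompson inequality states that $\operatorname{Tr}e^{G+G'}\le\operatorname{Tr}(e^Ge^{G'})$ for symmetric $G,G'$. For $s>0$ it gives
$$\mathbb E\operatorname{Tr}e^{-s\mathcal M}\le\sum_j(e^{-s\Delta})_{jj}\,\mathbb E\operatorname{Tr}e^{s\eta^2K_j}=\mathbb E\operatorname{Tr}e^{-s\mathcal M(K,\dots,K)}.$$
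Insert this into the identity $\log\det\mathcal M=\int_0^\infty\operatorname{Tr}(e^{-s}I-e^{-s\mathcal M})\,ds/s$ to get the first inequality below. The second follows from concavity of $\log\det$:
$$\mathbb E\log\det\mathcal M(K,\dots,K)\le\mathbb E\log\det\mathcal M\le\log\det\mathcal M(\mathbb EK,\dots,\mathbb EK).$$
Add $d\log\eta$ and let $N\to\infty$. Each integrand lies between its values at $K_j\equiv LI$ and $K_j\equiv\alpha I$, and these have finite limits. Bounded convergence gives the first claim.

For $A$, use the solution of (9) with $Y_0=Y_1=I$, for which $Y_N\to A$. Then $\det Y_N=\det\mathcal M$, provided the first diagonal entry of $\Delta$ is changed to $1$. The smallest eigenvalue becomes $4\sin^2\frac\pi{4N-2}$. It exceeds $\eta^2L$ for large $N$ when $T\sqrt L<\pi/2$, and the same argument applies. ∎

**Proof of Theorem 1.** By (6), (F2) and Lemma 3,
$$\mathsf{MI}(X_0;X_1)\le-\mathbb E\log\det(K^{1/2}S_K)=-\mathbb E\log\det\sin(T\sqrt K).$$
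Integration by parts shows that the Fisher matrix of $\nu$ is $\mathbb EK$. The lower bound follows in the same way from (6), (F1) and Lemma 3. ∎

## Appendix C. The Entropy Power Inequality

**Proof of Lemma 4.** Let $W$ be the terminal velocity. Then $(X_1,W)\sim\nu\otimes\gamma$ and $X_0=q(X_1,-W)$. Write $x=q(y,-w)$, so that $\mathbf Pg_u(y)=\int g_u(x)\,\gamma(dw)$. Differentiation in $y$ and Gaussian integration by parts in $w$, together with (11), give
$$\nabla\mathbf Pg_u(y)=\int D\nabla g_u(x)\,\gamma(dw),\qquad\int w\,g_u(x)\,\gamma(dw)=-\int B\nabla g_u(x)\,\gamma(dw).$$
Given $X_1=y$ and $U=u$, the law of $W$ is $g_u(x)\gamma(dw)/\mathbf Pg_u(y)$. Hence
$$\mathbb E[Ds_0\mid X_1,U]=s_1,\qquad\mathbb E[Bs_0\mid X_1,U]=-\mathbb E[W\mid X_1,U].\tag{12}$$

Put $G=\frac12(A+D)-cB$ and $r=s_1+cW$. Both $G$ and $W$ are functions of $(X_0,\xi_0)$, and $\mathbb E[s_0\mid X_0,\xi_0]=\sum_u\nabla g_u(X_0)=0$. Thus $\mathbb E\langle Gs_0,W\rangle=0$. Using (12),
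$$\begin{aligned}2\,\mathbb E\langle Gs_0,r\rangle=2\,\mathbb E\langle Gs_0,s_1\rangle&=\mathbb E\langle As_0,s_1\rangle+\mathbb E\|s_1\|^2+2c\,\mathbb E\langle W,s_1\rangle\\&=\mathbb E\langle As_0,s_1\rangle+\mathbb E\|r\|^2-c^2d.\end{aligned}$$
The left side is at most $\mathbb E\|Gs_0\|^2+\mathbb E\|r\|^2$. Since $\|G\|_{\rm op}\le C-cS$ by Lemma 2, the claim follows. ∎

**Proof of Lemma 5.** By (F3), we may write $X_0=\Psi(Z)$, where $Z\sim\gamma$ and $\Psi$ is an $\alpha^{-1/2}$-Lipschitz diffeomorphism. Given $U=u$, the density of $Z$ is proportional to $\gamma\cdot(g_u\circ\Psi)$. The trace of its Fisher matrix, averaged over $u$, is
$$\mathbb E\|-Z+\nabla\Psi(Z)^\top s_0\|^2\le d+J/\alpha,$$
because $\mathbb E[s_0\mid Z]=0$. By (F1) and Jensen's inequality,
$$\mathsf{MI}(U;X_0)=\mathsf H(\gamma)-\mathsf H(Z\mid U)\le\tfrac d2\log\big(1+J/(\alpha d)\big).\qquad∎$$

**Proof of Lemma 6.** Let $Q_t$ be the Langevin semigroup, with generator $\Delta-\nabla f\cdot\nabla$. It is reversible and ergodic for $\nu$. For $t>0$, it maps bounded functions to $\mathcal C^1$ Lipschitz functions, by the Bismut–Elworthy–Li formula. Therefore $g^t_u=Q_tg_u$ defines a regular observation $U_t$.

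Write $\operatorname{Ent}(g)=\int g\log(g/\nu(g))\,d\nu$, and set
$$I_0(t)=\mathsf{MI}(U_t;X_0)=\sum_u\operatorname{Ent}(g_u^t),\qquad I_1(t)=\mathsf{MI}(U_t;X_1)=\sum_u\operatorname{Ent}(\mathbf Pg_u^t).$$
Both are continuous on $[0,\infty)$ and tend to zero as $t\to\infty$. For $t>0$, the map $t\mapsto g^t_u$ is differentiable in $L^2(\nu)$, and $g^t_u$ stays bounded away from zero. We may thus differentiate. With $s_0,s_1,J$ now referring to $U_t$, self-adjointness of $\mathbf P$ and integration by parts give
$$I_0'=-J,\qquad I_1'=-\sum_u\int\big\langle\nabla\mathbf P(\log\mathbf Pg_u^t),\nabla g^t_u\big\rangle\,d\nu=-\mathbb E\langle As_0,s_1\rangle.$$
The last equality uses $\nabla\mathbf P\psi(x)=\mathbb E[A^\top\nabla\psi(q(x,\xi_0))]$.

Put $z=(1-C^2)(e^{2I_0(t)/d}-1)$ and $c=p_\alpha z/(1+z)$. Since $I_0$ is nonincreasing, $C^2/(1+z)=F'(I_0(t))\ge\theta_0$. This is equivalent to $c\le\frac12(p_\alpha+p_L)$, so Lemma 4 applies. Since $\alpha S^2=1-C^2$, Lemma 5 reads $dz\le S^2J$. Therefore
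$$\mathbb E\langle As_0,s_1\rangle\le\frac{C^2J}{(1+z)^2}+\frac{C^2z^2d}{S^2(1+z)^2}\le\frac{C^2J}{1+z}=F'(I_0)J.$$
So $F(I_0)-I_1$ is nonincreasing. It tends to zero, and hence it is nonnegative at $t=0$. ∎

**Proof of Lemma 7.** Let $\Psi$ be the Brenier map from $\gamma$ to $\mu$, to which (F4) applies. Take independent $Z',Z''\sim\gamma$ and set
$$Z=\sqrt\theta Z'-\sqrt{1-\theta}Z'',\qquad\xi=\sqrt{1-\theta}Z'+\sqrt\theta Z''.$$
Then $(\Psi(Z),\xi)\sim\mu\otimes\gamma$, and $Y=q(\Psi(Z),\xi)$ has law $\mu\mathbf P$.

For fixed $Z''$, the map $Z'\mapsto Y$ is injective. Indeed, two distinct values of $Z'$ give initial data $(x,v)$ and $(x',v')$ with $\langle v'-v,x'-x\rangle>0$, because $\Psi$ is strictly monotone. Equal endpoints would mean $v'=\varphi_{x,x'}(v)$, contradicting (3).

The Jacobian of this map is
$$B\big(\sqrt\theta\,B^{-1}A\,\nabla\Psi+\sqrt{1-\theta}\,I\big).$$
By Lemma 1, $B^{-1}A\,\nabla\Psi$ is a product of two positive definite matrices, so its eigenvalues are positive. For each eigenvalue $\lambda$, the weighted AM–GM inequality gives
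$$\sqrt\theta\,\lambda+\sqrt{1-\theta}=\theta\frac\lambda{\sqrt\theta}+(1-\theta)\frac1{\sqrt{1-\theta}}\ge\lambda^\theta e^{\mathsf b(\theta)/2}.$$
Conditioning reduces entropy, so a change of variables yields
$$\mathsf H(Y)\ge\mathsf H(Y\mid Z'')\ge\mathsf H(\gamma)+\mathbb E\big[(1-\theta)\log\det B+\theta\log\det A+\theta\log\det\nabla\Psi\big]+\tfrac d2\mathsf b(\theta).$$
Here $\log\det A$ and $\log\det B$ are bounded. Also $\log\det\nabla\Psi(Z)=\log\gamma(Z)-\log\mu(\Psi(Z))$ is integrable, with mean $\mathsf H(\mu)-\mathsf H(\gamma)$. Substituting this mean proves the lemma. ∎

**Proof of Lemma 8.** Let $i=\mathsf{MI}(U;X_0)$ and $\theta=F'(i)$. Apply Lemma 7 to the law of $X_0$ given $U=u$, and average over $u$. These laws average to $\nu$, so (6) gives
$$\mathsf{MI}(U;X_1)\le\theta i+(1-\theta)\mathsf{MI}(X_0;X_1)-\theta\,\mathbb E\log\det A-\tfrac d2\mathsf b(\theta).$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $K$, and let $\mathsf{kl}(\theta\|t)=\theta\log\frac\theta t+(1-\theta)\log\frac{1-\theta}{1-t}$. By Theorem 1 and Lemma 3,
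$$\mathsf{MI}(U;X_1)\le\theta i+\tfrac12\,\mathbb E\sum_j\mathsf{kl}(\theta\|C_{\lambda_j}^2)\le\theta i+\tfrac d2\mathsf{kl}(\theta\|C^2).$$
The last step holds because $\theta\le C_L^2\le C^2_{\lambda_j}\le C^2$ and $\mathsf{kl}(\theta\|\cdot)$ increases on $[\theta,1)$.

By (7), $\theta/C^2=e^{2(F(i)-i)/d}$ and $(1-\theta)/(1-C^2)=e^{2F(i)/d}$. The right side therefore equals $F(i)$. ∎

**Proof of Theorem 2.** If $C=0$, then $\alpha=L$ and $X_1$ is independent of $X_0$, so the claim is trivial. Assume $C>0$.

First let $U$ be regular. In case (a), $Tp_\alpha\le1$ and $Tp_L\ge\frac\pi3\cot\frac\pi3>\frac12$. Hence $\theta_0<\frac14\le C_L^2$, and at least one of Lemmas 6 and 8 applies.

In case (b), $i=\mathsf{MI}(U;X_0)$ satisfies $(1-C^2)(e^{2i/d}-1)\le C^2\le1$. Hence $F'(i)\ge C^2/2\ge\theta_0$, and Lemma 6 applies.

Next let $U$ take $n$ values, with arbitrary measurable $g_u$. The functions $Q_\epsilon((1-\epsilon)g_u+\epsilon/n)$ define a regular observation. By convexity of $\operatorname{Ent}$ and Jensen's inequality, it carries no more information about $X_0$ than $U$ does. As $\epsilon\to0$, these functions converge boundedly in $L^1(\nu)$ to $g_u$. Both mutual informations converge, so the inequality holds for $U$.

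In general, $\mathsf{MI}(U;X_1)$ is the supremum of $\mathsf{MI}(U';X_1)$ over finite-valued functions $U'$ of $U$. Each satisfies $\mathsf{MI}(U';X_0)\le\mathsf{MI}(U;X_0)$, and $F$ is increasing. This completes the proof. ∎

## Appendix D. Gaussian Extremality

**Proof of Theorem 3.** We must show that $C_L^{2k}\le\rho(X_0;X_k)\le C^{2k}$.

*Upper bound.* Since $\sin$ increases on $[0,\pi/2]$, Theorem 1 gives $\rho(X_0;X_1)\le C^2$. Applying Theorem 2(b) inductively to $X_0\to X_k\to X_{k+1}$ yields
$$\rho(X_0;X_k)\le C^{2(k-1)}\rho(X_0;X_1)\le C^{2k}.$$

*Lower bound.* Let $\zeta$ be the $\sqrt L$-Lipschitz map from $\nu$ to $\gamma$ in (F3). Along a stationary trajectory, $t\mapsto\zeta(x_t)/\sqrt d$ is a curve on the unit sphere of $L^2(\nu\otimes\gamma;\mathbb R^d)$. Since $\mathbb E\|\dot x_t\|^2=d$, this curve is $\sqrt L$-Lipschitz. The angle between its endpoints is thus at most $T\sqrt L$, which means that
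$$\langle\zeta,\mathbf P\zeta\rangle_{L^2(\nu)}\ge dC_L\ge0.$$
Jensen's inequality for the spectral measure of $\mathbf P$ gives $\|\mathbf P^k\zeta\|^2_{L^2(\nu)}\ge dC_L^{2k}$. Consequently
$$\mathbb E\big\|\zeta(X_k)-\mathbb E[\zeta(X_k)\mid X_0]\big\|^2\le d(1-C_L^{2k}).$$
Gaussians maximize entropy for a given second moment, so
$$\mathsf{MI}(X_0;X_k)\ge\mathsf H(\gamma)-\mathsf H(\zeta(X_k)\mid X_0)\ge-\tfrac d2\log(1-C_L^{2k}).$$

*Equality.* If $\nabla^2f\equiv\lambda I$, the chain is a Gaussian autoregression and $\rho(X_0;X_k)=C_\lambda^{2k}$. Conversely, suppose the upper bound is attained. We may assume $\alpha<L$, so that $C>0$. Then $\rho(X_0;X_1)=C^2$. Theorem 1 forces $K=\alpha I$ almost surely, and continuity gives $\nabla^2f\equiv\alpha I$. ∎

## Appendix E. Unadjusted HMC

**Proof of Lemma 9.** Let $O_j=\xi_j+c_jX_j$ and $\mathcal O_j=(O_0,\dots,O_{j-1})$. Put $\bar X_j=\mathbb E[X_j\mid\mathcal O_j]$ and $e_j=\frac1d\mathbb E\|X_j-\bar X_j\|^2$, so that $e_0=\sigma^2$.

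Since $X_{j+1}=q(X_j,O_j-c_jX_j)$, each $X_j$ is a function of $(X_0,\mathcal O_j)$, and $\xi_j$ is independent of this pair. The Gaussian maximum entropy bound gives
$$\mathsf{MI}(X_0;O_j\mid\mathcal O_j)=\mathsf H(O_j\mid\mathcal O_j)-\mathsf H(\gamma)\le\tfrac d2\log(1+c_j^2e_j).$$

The estimate $\hat X_j=\bar X_j+\frac{c_je_j}{1+c_j^2e_j}(O_j-c_j\bar X_j)$ of $X_j$ has mean squared error $de_j/(1+c_j^2e_j)$. Estimate $X_{j+1}$ by $q(\hat X_j,O_j-c_j\hat X_j)$. By (4),
$$e_{j+1}\le(C-c_jS)^2\frac{e_j}{1+c_j^2e_j}.$$
Induction gives $e_j\le\sigma^2a_j^2/(1+\sigma^2E_j)$, and hence $1+c_j^2e_j\le(1+\sigma^2E_{j+1})/(1+\sigma^2E_j)$. The chain rule now telescopes to
$$\mathsf{MI}(X_0;\mathcal O_\ell)\le\tfrac d2\log(1+\sigma^2E_\ell).$$
Finally, (8) gives
$$\mathsf{MI}(X_0;X_{\ell+1}\mid\mathcal O_\ell)\le\mathbb E\,\mathsf{KL}(\delta_{X_\ell}\mathbf P\,\|\,\delta_{\bar X_\ell}\mathbf P)\le d\Lambda e_\ell.$$
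The left sides of the last two displays add up to at least $\mathsf{MI}(X_0;X_{\ell+1})$. ∎

**Proof of Theorem 4.** The hypotheses imply $\tau_L<\pi/2$, $S\le T$ and $C\ge1-\alpha T^2/2\ge\frac{23}{24}$. Therefore
$$8\Lambda/p_\alpha^2\le(\tfrac{24}{23})^2(18+160\,dM^2T^6)\le4^m.\tag{13}$$
Let $\ell=n+m-1$ and $\Sigma_j=\sum_{i=j+1}^nC^{-2i}$. Choose the $c_j$ so that
$$a_j=C^j\Sigma_j/\Sigma_0\quad(0\le j\le n-1),\qquad a_{j+1}=\tfrac12Ca_j\quad(n-1\le j<\ell).$$
For $j\le n-2$ we have $\Sigma_j/2\le\Sigma_{j+1}\le\Sigma_j$. Thus every $c_j$ lies in $[0,p_\alpha/2]$.

For $j\le n-2$, we also have $c_ja_j=(Ca_j-a_{j+1})/S=C^{-(j+1)}/(S\Sigma_0)$. Put $b=p_\alpha^2a_{n-1}^2=C^{-2n}/(S\Sigma_0)^2$. Then
$$E_{n-1}+b=\frac1{S^2\Sigma_0}=\frac{C^{2n}}{S^2\sum_{i=0}^{n-1}C^{2i}}.$$
The last $m$ gains $c_j$ equal $p_\alpha/2$, so $b/4\le E_\ell-E_{n-1}\le b/3$. By (13), $2\Lambda a_\ell^2\le b/4$.

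It follows that $y:=2\Lambda\sigma^2a_\ell^2/(1+\sigma^2E_\ell)\le1$, so $e^y\le1+2y$. Lemma 9 gives
$$e^{2\mathsf{MI}(X_0;X_{n+m})/d}\le(1+\sigma^2E_\ell)(1+2y)\le1+\sigma^2\big(E_{n-1}+\tfrac b3+\tfrac b2\big),$$
which proves (5).

By (4) with $c=0$, the kernel is a strict contraction in Wasserstein-2 distance, so the invariant law has finite variance. The map $q$ is $C$-Lipschitz in $x$ and $S$-Lipschitz in $v$. At stationarity, the law of total variance therefore gives $\sigma^2\le C^2\sigma^2+S^2$. Substituting $\sigma^2\le S^2/(1-C^2)$ in (5) proves the last claim. ∎

**Proof of Proposition 1.** Let $\lambda=(L+\alpha)/2$ and $\epsilon=(L-\alpha)/2$. Take $f'(x)=\lambda x+\frac\epsilon\omega\sin(\omega x)$ with $\omega=M/\epsilon$. Then $\alpha\le f''\le L$ and $|f'''|\le M$.

Given $X_0$, the intermediate Verlet position $Y$ is Gaussian with variance $h^2$. Set $\kappa=\omega/(2-h^2\lambda)$ and $z=h^2\epsilon/(2-h^2\lambda)\in(0,1)$. The second Verlet step reads
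$$\kappa X_1=-\kappa X_0+\omega Y-z\sin(\omega Y).$$
The periodic function $e^{\mathrm i(t-z\sin t)}$ has mean $\beta=J_1(z)\in(0,1)$, where $J_1$ is the Bessel function. Its Fourier coefficients have modulus at most one. Thus, for all $x$,
$$\big|\mathbb E[e^{\pm\mathrm i\kappa X_1}\mid X_0=x]-\beta e^{\mp\mathrm i\kappa x}\big|\le\delta:=2\sum_{r\ge1}e^{-r^2h^2\omega^2/2}.$$
Iterating gives $|\mathbb E[\cos\kappa X_k\mid X_0]-\beta^k\cos\kappa X_0|\le k\delta$.

Let $X_0$ be uniform on $\{0,\pi/\kappa\}$. The two conditional laws of $X_k$ are at total variation distance at least $\beta^k-k\delta$. Pinsker's inequality gives
$$\mathsf{MI}(X_0;X_k)\ge\tfrac12(\beta^k-k\delta)_+^2.$$
For large $\omega$, this is at least $1/(4\omega)$ whenever $k\le\log\omega/(2\log(1/\beta))$. On the other hand, $\sigma^2\le\pi^2/\omega^2$, so the right side of (5) with $n=1$ is $O(\omega^{-2})$. Since $\beta$ does not depend on $\omega$, the claim follows. ∎
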